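# THE CANDIDATE BUDGET OF EFFICIENT TRAINING IN TWO-STAGE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage classifier can predict only the classes that its candidate generator retrieves. Guarantees based on distillation need the generator to fit a target distribution, which a small model with partial inputs may be unable to do. We ask what can be guaranteed when one knows only that a good generator exists. We consider fixed $r$-dimensional class embeddings and a reference generator that is linear in the input features and retrieves $\kappa$ candidates. We show that efficient training costs a factor of order $r$ in the candidate budget. First, for any distribution with bounded inputs, SGD against a centerpoint of the hard negatives uses $O(r\kappa)$ candidates and matches the best nonconvex top-$\kappa$ hinge risk of any bounded-norm reference. Second, in the worst case every polynomial-time learner needs $\Omega(r\kappa)$ candidates, whatever its architecture, even with a perfect reference and a perfect teacher. This assumes that Goldreich's XOR-MAJ generator is pseudorandom and that $\kappa$ exceeds a constant multiple of $\log r$. For statistical-query learners it needs no hardness assumption. Third, for fixed $r$ and $\kappa$, if the reference always retrieves the teacher's top $m<\kappa$ classes, then budget $m+r(\kappa-m)$ is attainable. One candidate fewer is NP-hard for ReLU networks with boundedly many hidden units. In contrast, KL distillation over $N$ classes can have zero coverage with $N-2$ candidates when $r=1$ and $\kappa=2$.

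## 1 INTRODUCTION

Recommender systems and dense retrieval choose among millions of classes (Covington et al., 2016; Karpukhin et al., 2020). They usually proceed in two stages. A candidate generator maps the input to a short vector and retrieves the classes with the largest inner products. An expensive target classifier then scores these candidates. The number of candidates determines the cost of the second stage, and their coverage limits its accuracy.

The generator is often trained by distilling the target classifier (Huang et al., 2023). Anonymous (2027) analyzes this practice when the generator sees only part of the input, and bounds coverage loss and end-to-end error by KL approximation errors. These bounds are informative when the generator can reproduce the teacher's probabilities or the true ones. Retrieval asks for much less: the right classes need only appear somewhere in the list. This leaves a basic question. If some generator covers the right classes with $\kappa$ candidates, how many candidates does a generator that we can *train* need?

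We answer this question for fixed class embeddings in $\mathbb R^r$ and linear reference generators. The difficulty is that a good generator may rank several negatives above the target, and the learner does not know which ones. A centerpoint of the hard negatives is a safe negative whichever they are. Using it enlarges the list by a factor of order $r$. We then show that, under a cryptographic assumption, no polynomial-time method avoids this factor. Our main contributions are:

- We give a polynomial-time algorithm that, with $O(r\kappa)$ candidates, competes with the global optimum of the top-$\kappa$ hinge risk over bounded-norm linear generators. The budget does not depend on the number of classes, the input dimension, or the margin.
- We prove a matching worst-case $\Omega(r\kappa)$ lower bound for learners with arbitrary architectures, once $\kappa$ exceeds a constant multiple of $\log r$. It holds for all polynomial-time learners under the XOR-MAJ assumption, and unconditionally for efficient statistical-query learners. The constants depend on the exponent of the polynomial.
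- For fixed $r$ and $\kappa$ and generators of bounded size, we locate the boundary between polynomial time and NP-hardness exactly. It is $m+r(\kappa-m)$, where $m$ is the number of classes to be covered per input.

## 2 RELATED WORK

Our analysis concerns the computational cost of candidate coverage. It draws on three lines of work: cross-stage training, top-$k$ learning, and the geometry and hardness of learning halfspaces.

### 2.1 TWO-STAGE CLASSIFICATION AND RETRIEVAL

Hron et al. (2021) show that training the stages independently can be suboptimal. Huang et al. (2023) and Wang et al. (2025) train them jointly. We adopt the information asymmetry and the error decomposition of Anonymous (2027). Weller et al. (2025) study what an embedding of given dimension can represent. Wikum et al. (2026) fix the document embeddings, as we do, and show that learning a query encoder can be hard even when retrieval is geometrically easy. For linear reference encoders, we determine the budget at which hardness disappears.

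### 2.2 TOP-$k$ LOSSES AND LIST LEARNING

Lapin et al. (2015) introduce the nonconvex top-$k$ hinge loss and convex upper bounds on it. Reddi et al. (2019) optimize related losses by negative mining. Yang & Koyejo (2020) ask whether surrogate minimization finds a linear top-$k$ separator when one exists. They show that cross-entropy can fail and that certain nonconvex hinge losses succeed if minimized globally. Our algorithm competes with this global minimum. General approximation algorithms for violated linear inequalities lose a factor proportional to the number of parameters (Amaldi & Kann, 1998), whereas ours depends only on $r$. The statistical theory of list prediction (Charikar & Pabbaraju, 2023; Pabbaraju, 2026) places no limit on computation.

### 2.3 CENTERPOINTS AND HARDNESS OF LEARNING

Centerpoints go back to Rado (1946). Computing approximate ones by radial isotropic scaling is an idea of Cherapanamjeri (2024), and we use the scaling algorithm of Dadush & Ramachandran (2024). Kalantidis et al. (2020) use convex combinations of hard negatives empirically.

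Interpolating parity on central Hamming weights is due to Aspnes et al. (1994). Daniely (2016) uses this idea to prove hardness for noisy halfspaces, and Daniely & Vardi (2021) derive hardness of learning from local pseudorandom generators. Interpolation alone leaves errors on some inputs. Our construction arranges many interpolants so that only a few err on *any* input, which gives exactly separable data. The statistical-query argument follows Blum et al. (1994). The NP-hardness proof uses smooth Label Cover (Khot, 2002) with folding, as Khot & Saket (2011) do for intersections of halfspaces.

## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP AND NOTATION

The class set $\mathcal I$ has size $N$. An input is $c=(u,\mathbf z)$, and its label has distribution $P_c^*$. The target classifier $P_\phi(\cdot|c)$ sees all of $c$, while the generator sees only $u\in\mathbb R^d$.

Each example carries a *target set* $A\subseteq\mathcal I$ of size $m$. In independent training, $A$ consists of the label. In distillation, it can be the teacher's top $m$ classes. Classes outside $A$ are *negatives*. A generator with budget $b$ is any rule $S(u)\subseteq\mathcal I$ with $|S(u)|\le b$. Its coverage is

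$$\Gamma(S)=\Pr[A\subseteq S(u)].$$

Each class has a known, fixed embedding $v_j\in\mathbb Q^r$. A *linear generator* $W\in\mathbb R^{r\times d}$ forms the query $q=Wu$ and retrieves the $b$ classes with the largest scores $\langle v_j,q\rangle$, with any fixed tie-breaking rule. We write $\Gamma_b(W)$ for its coverage.

Throughout, $\kappa\ge m$ is the budget of the reference and $b$ is that of the learner. The *slack* $h=\kappa-m$ is the room that the reference needs because of hidden information or limited capacity.

### 3.2 THE TOP-$\kappa$ HINGE RISK

Let $s_{[i]}(q,A)$ be the $i$-th largest score of a negative. Define

$$M_b(q,A)=s_{[b-m+1]}(q,A)-\min_{y\in A}\langle v_y,q\rangle,\qquad \mathcal L_b(W)=\mathbb E\big(1+M_b(Wu,A)\big)_+. \tag{1}$$

If $M_b<0$, the top $b$ classes contain $A$. Hence $1-\Gamma_b(W)\le\mathcal L_b(W)$. For $m=1$, Eq. (1) is the loss of Lapin et al. (2015). It is generally nonconvex when $b>m$.

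We call a distribution *$\kappa$-separable* if $u$ is rational with bit length polynomial in $d$, $\|u\|\le d$, and $\mathcal L_\kappa(W^*)=0$ for some $W^*$ with $\|W^*\|_F\le d$. Thus a linear generator has perfect coverage at budget $\kappa$, with inverse-polynomial margin. With unlimited computation, empirical risk minimization learns such distributions at budget $\kappa$ from polynomially many examples.

### 3.3 REGULARITY AND HARDNESS ASSUMPTIONS

**Assumption 1 (Regularity).** We have $N>m+2(r+1)h$, and $\|u\|\max_{i,j}\|v_i-v_j\|\le G$ almost surely.

Assumption 1 is in force throughout. The next assumption is used only for Theorem 5.1. For even $k$, $x\in\{\pm1\}^k$ and $x'\in\{\pm1\}^{k+1}$, let

$$\mathrm{XM}_k(x,x')=\Big(\prod_i x_i\Big)\operatorname{sign}\Big(\sum_i x'_i\Big).$$

**Assumption 2 (Pseudorandomness of XOR-MAJ).** There is $\gamma\in(0,1]$ such that the following holds for every sufficiently large even constant $k$. Draw a uniform secret $s\in\{\pm1\}^n$ and $\lfloor n^{\gamma k}\rfloor$ independent uniform tuples $e$ of $2k+1$ distinct indices. Given the tuples, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the bits $\mathrm{XM}_k(s_e)$ from independent uniform bits.

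This is the generator of Goldreich (2000) with the predicate proposed by Applebaum & Lovett (2018). See also Applebaum & Raykov (2016).

## 4 COVERAGE ANALYSIS OF GENERATOR TRAINING

We first show that distribution alignment can miss a perfect generator. We then construct a negative that avoids this failure and analyze SGD with it.

### 4.1 DISTRIBUTION ALIGNMENT AND COVERAGE

Let $Q_W(j|u)\propto\exp\langle v_j,Wu\rangle$ and $\bar P_u^*=\mathbb E[P_c^*\mid u]$. The weighted distillation objective of Anonymous (2027) is

$$\mathbb E\,D_{\rm KL}(\bar P^*_u\|Q_W)+\lambda\,\mathbb E\,D_{\rm KL}(P_\phi\|Q_W). \tag{2}$$

**Proposition 4.1 (Failure of alignment).** *For every $N\ge6$ there is an instance with $r=d=m=1$, a perfect teacher, and $\min_W\mathcal L_2(W)=0$, on which the minimizer of (2) has zero coverage for every $\lambda\ge0$ and every $b\le N-2$ (proof in Appendix B).*

### 4.2 THE CENTERPOINT NEGATIVE

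A useful negative must score highly under the current query. It must also score low enough under the unknown reference query. A single synthetic negative can meet the second condition for all references at once (proof in Appendix B).

**Lemma 4.2 (Centerpoint negative).** *Let $b$ be either*

$$b_{\rm exact}=m+rh\qquad\text{or}\qquad b_{\rm fast}=m+2(r+1)h.$$

*For every $q$ and $A$, there is a convex combination $\bar v$ of negative embeddings such that*

$$\langle\bar v,q\rangle\ge s_{[b-m+1]}(q,A),\qquad \langle\bar v,q'\rangle\le s_{[h+1]}(q',A)\quad\text{for all }q'\in\mathbb R^r. \tag{3}$$

*It can be computed deterministically from the $2(r+1)h+1$ highest-scoring negatives. For $b_{\rm fast}$, the time is polynomial in $r$, $h$ and the bit length. For $b_{\rm exact}$, it is polynomial whenever $r$ or $h$ is fixed.*

### 4.3 CONVERGENCE AND END-TO-END GENERALIZATION

*Centerpoint SGD* starts at $W_1=0$. At step $t$ it draws a fresh example $(u_t,A_t)$ and forms $q_t=W_tu_t$. It finds the lowest-scoring target $y_t\in A_t$ and the point $\bar v_t$ of Lemma 4.2, and updates

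$$W_{t+1}=W_t-\eta\,\mathbf 1\big[1+\langle\bar v_t-v_{y_t},q_t\rangle>0\big]\,(\bar v_t-v_{y_t})u_t^\top. \tag{4}$$

The output $\widehat W$ is uniform among $W_1,\dots,W_T$. The number of classes enters the cost only through one retrieval call per step.

**Theorem 4.3 (Global guarantee for centerpoint SGD).** *Let $b\in\{b_{\rm exact},b_{\rm fast}\}$, $B>0$ and $\eta=B/(G\sqrt T)$. For every distribution satisfying Assumption 1,*

$$\mathbb E\big[1-\Gamma_b(\widehat W)\big]\le\mathbb E\,\mathcal L_b(\widehat W)\le\min_{\|W\|_F\le B}\mathcal L_\kappa(W)+\frac{BG}{\sqrt T}. \tag{5}$$

The minimum in (5) is global and has coefficient one. On the instance of Proposition 4.1, the algorithm approaches full coverage with two candidates. The next two corollaries give the consequences for separable data and for the whole system (proofs in Appendix B).

**Corollary 4.4 (Separable data).** *The following hold at budget $b_{\rm fast}$, and at budget $b_{\rm exact}$ when $r$ or $h$ is fixed.*

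- *(i) On $\kappa$-separable distributions, expected coverage $1-\varepsilon$ is attainable in time polynomial in $d,N,G,1/\varepsilon$ and the size of the embedding table. Polynomially many statistical queries of inverse-polynomial tolerance also suffice.*
- *(ii) If some $W$ has $M_\kappa<0$ on every example of a finite rational sample, then a $W$ with $M_b<0$ on every example can be found in polynomial time. No margin is needed.*

Let $\mathcal R_b(W)$ be the error of predicting the candidate with the largest $P_\phi(j|c)$. Let $\mathcal R^*_{\rm Bayes}$ be the Bayes error given $c$, and let $e_{\rm teacher}=\mathbb E\,D_{\rm KL}(P_c^*\|P_\phi(\cdot|c))$.

**Corollary 4.5 (End-to-end error).** *In Theorem 4.3, let $A$ be the label or the teacher's top $m$ classes. Then*

$$\mathbb E\,\mathcal R_b(\widehat W)\le\mathcal R^*_{\rm Bayes}+\underbrace{\min_{\|W\|_F\le B}\mathcal L_\kappa(W)+\frac{BG}{\sqrt T}}_{\text{candidate generator}}+\underbrace{\sqrt{2e_{\rm teacher}}}_{\text{target classifier}}. \tag{6}$$

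The generator term can vanish even when every generator has a large KL error.

## 5 OPTIMALITY OF THE CANDIDATE BUDGET

A different loss, a deeper query encoder, or retrained class embeddings might seem able to remove the factor $r$. We first bound what any such change can achieve. We then determine the exact budget for generators of bounded size.

### 5.1 LOWER BOUNDS FOR ARBITRARY ARCHITECTURES

Here $m=1$. For a fixed embedding table, a learner has *exponent $C$* if it runs in time $O(d^C)$ on independent examples. The hidden constant may depend arbitrarily on $r$, $\kappa$ and the table. The learner may be randomized and may output any generator that can be evaluated in polynomial time.

**Theorem 5.1 (Lower bound for polynomial-time learners).** *Under Assumption 2, for every $C\ge1$ there is $K=O(C^2/\gamma^2)$ with the following property. For all $r\ge12$, all $\kappa\ge K\log_2r$, and all $N$ allowed by Assumption 1, there is an embedding table such that every learner with exponent $C$ and budget $b$ has expected coverage at most*

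$$\frac{Kb}{r\kappa}+o(1) \tag{7}$$

*on some sequence of $\kappa$-separable distributions with $d\to\infty$ (proof in Appendix B).*

Together with Corollary 4.4, this shows that the budget of polynomial-time training is $\Theta(r\kappa)$ in this range.

The proof hides the label behind pseudorandom bits. Each embedding coordinate decodes one bit, using a low-degree polynomial built from one row of a Hadamard matrix. By Parseval's identity, only $O(C^2/\gamma^2)$ rows fail for each bit. A failure can only raise a score, and it brings few classes above the label. The reference absorbs these classes in its slack.

The same order holds unconditionally in the statistical-query model (Kearns, 1998). There the learner submits functions of an example with values in $[-1,1]$, and receives their expectations up to an adversarial error called the tolerance. Its computation and its output are unrestricted.

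**Theorem 5.2 (Lower bound for statistical queries).** *For every $C\ge1$ there is $K$ such that, for all $r\ge1$, $\kappa\ge K$ and $N$ allowed by Assumption 1, the conclusion of Theorem 5.1 holds for learners making at most $d^C$ statistical queries of tolerance $d^{-C}$. Assumption 2 is not needed (proof in Appendix B).*

### 5.2 THE EXACT THRESHOLD FOR GENERATORS OF BOUNDED SIZE

A generator has *complexity $\ell$* if $S(u)$ is an arbitrary function of the signs of $\ell$ affine functions of $u$. Linear generators have complexity at most $N^2$, even with retrained class embeddings of any dimension. ReLU networks with $H$ hidden units in total have complexity at most $2^H(H+N^2)$, because each activation pattern makes all pre-activations and score differences affine.

**Theorem 5.3 (Exact threshold).** *Fix $r,m,h,\ell\ge1$, $\varepsilon>0$, and $N$ allowed by Assumption 1. There is an embedding table for which it is NP-hard to distinguish the following cases, given the uniform distribution on a finite sample:*

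- *(i) the distribution is $(m+h)$-separable;*
- *(ii) for every $b\ge m$, every generator of complexity $\ell$ and budget $b$ has*

$$\Gamma(S)\le\frac{b-m+1}{rh+1}+\varepsilon. \tag{8}$$

The proof is in Appendix B. Coverage on a sample can be checked directly. Therefore, unless NP = RP, no polynomial-time learner that outputs such generators approaches full coverage at budget $b_{\rm exact}-1$. Centerpoint SGD does so at $b_{\rm exact}$. For $m=1$ and $b\le rh+1$, the whole curve (8) is tight: keep a random $b$-subset of the $rh+1$ retrieved classes.

### 5.3 IMPLICATIONS FOR CROSS-STAGE TRAINING

Teacher quality alone does not remove the factor $r$. In Theorems 5.1 and 5.2, we may let the hidden information $\mathbf z$ be the label. The teacher that outputs $\mathbf z$ is then perfect and fully known to the learner.

A teacher does help when it reveals more of the reference list. In $b_{\rm exact}=m+r(\kappa-m)$, each revealed position costs one candidate and each unrevealed position costs $r$. Training from one label gives $r(\kappa-1)+1$. A teacher that supplies the entire list gives $\kappa$.

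## 6 CONCLUSION

For fixed class embeddings and a linear reference, centerpoint SGD competes with the best top-$\kappa$ hinge risk using $O(r\kappa)$ candidates. When $\kappa$ exceeds a constant multiple of $\log r$, this order is optimal for efficient statistical-query learners and, under Assumption 2, for all polynomial-time learners. For fixed $r$ and $\kappa$ and generators of bounded size, the threshold is exactly $m+r(\kappa-m)$ unless NP = RP.

These are worst-case results, and we report no experiments. On nonseparable data, our benchmark is the hinge risk of the reference, which can exceed its miss rate. We do not determine the exact constant for unrestricted architectures, or the budget needed when the reference's class embeddings are unknown.

## AI USE STATEMENT

An AI system produced the results and the text of this paper. The proofs have not been machine-checked.

## A NOTATION

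Table 1 lists the recurring symbols. Other symbols are local to each proof.

Table 1: Recurring symbols.

| Symbol | Meaning |
|---|---|
| $N,\ d,\ r$ | Number of classes, input dimension, embedding dimension |
| $A,\ m$ | Target set and its size |
| $\kappa,\ b,\ h$ | Reference budget, learner's budget, slack $\kappa-m$ |
| $v_j,\ W,\ q$ | Class embedding, query map, query |
| $s_{[i]},\ M_b$ | $i$-th largest negative score, score deficit at budget $b$ |
| $\Gamma,\ \mathcal L_b$ | Coverage, top-$b$ hinge risk |

## B PROOFS

### PROOFS FOR SECTION 4

#### B.1 Proof of Proposition 4.1

Let $u=1$, $v_1=3N$, $v_2=1$, and $v_j=0$ for $j>2$. Let $\mathbf z=1$ with probability $1/(3N)$ and $\mathbf z=2$ otherwise. Both $P_c^*$ and $P_\phi$ are the point mass at $\mathbf z$. Then $\mathcal L_2(1)=0$.

Up to an additive constant, (2) equals

$$(1+\lambda)\Big(\log\sum_je^{Wv_j}-W\,\mathbb Ev_{\mathbf z}\Big).$$

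This function is strictly convex, and it has a minimizer because $0<\mathbb Ev_{\mathbf z}<3N$. The uniform mean of the $v_j$ exceeds $3$, while $\mathbb Ev_{\mathbf z}<2$. The derivative at zero is therefore positive, and the minimizer is negative. It ranks classes 1 and 2 last. □

#### B.2 Proof of Lemma 4.2

If $h=0$, take the highest-scoring negative. Assume $h\ge1$.

*Budget $b_{\rm exact}$.* Let $\mathcal T$ consist of the $n=(r+1)h+1$ highest-scoring negatives. Consider the convex sets

$$C_E=\operatorname{conv}\{v_j:j\in\mathcal T\setminus E\}\quad(E\subseteq\mathcal T,\ |E|=h),\qquad H=\{x:\langle x,q\rangle\ge s_{[rh+1]}(q,A)\}.$$

Any $r+1$ sets $C_E$ together omit fewer than $n$ indices, so they intersect. Any $r$ of them omit at most $rh$ indices, while $H$ contains $v_j$ for at least $rh+1$ indices in $\mathcal T$. So they have a common point in $H$. By Helly's theorem, some $\bar v\in H$ lies in every $C_E$.

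Membership in $H$ is the first inequality of (3). For the second, let $E$ be the top $h$ indices of $\mathcal T$ under $q'$. Then

$$\langle\bar v,q'\rangle\le\max_{j\in\mathcal T\setminus E}\langle v_j,q'\rangle\le s_{[h+1]}(q',A).$$

To compute such a point, maximize $\langle x,q\rangle$ over $\bigcap_EC_E$. This is a linear program with at most $n^h$ convex-hull constraints, which is polynomial for fixed $h$.

For fixed $r$, enumerate the $n^{O(r)}$ open cells of the arrangement of hyperplanes $\langle v_i-v_j,q'\rangle=0$, where $i,j\in\mathcal T$ and $v_i\ne v_j$. Keep one top-$h$ set $E$ per cell. Dropping the other constraints cannot lower the optimum. The second inequality of (3) still holds on every open cell, and hence everywhere by continuity.

*Budget $b_{\rm fast}$.* We use Theorem 2.4 of Dadush & Ramachandran (2024), with equal marginals. Given $n'$ rational vectors $x_j$ of rank $k$ and a precision $\epsilon>0$, a deterministic polynomial-time algorithm returns one of the following:

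- a subset whose ratio of size to rank exceeds $n'/k$;
- weights $z_j>0$ such that every diagonal entry of $\Pi$ is within $\epsilon$ of $k/n'$, where $\Pi$ is the orthogonal projection onto the space of all vectors $(\sqrt{z_j}\langle x_j,\omega\rangle)_j$.

Apply it to $x_j=(v_j,1)$ for the $n=2(r+1)h+1$ highest-scoring negatives, with $\rho=1/(4n)$ and $\epsilon=\rho/h$. Whenever a subset is returned, recurse on it. The rank strictly decreases each time. We end with weights on a set $\mathcal T'$ whose ratio of size to rank is at least $n/(r+1)>2h$. Thus

$$\Pi_{jj}\le\frac{r+1}{n}+\frac\rho h=\frac{1-2\rho}{2h}.$$

Since $\Pi$ is positive semidefinite, all its entries obey this bound in absolute value. Every $t$ in its range satisfies $t=\Pi t$, so $\|t\|_\infty\le\frac{1-2\rho}{2h}\|t\|_1$.

Choose rationals $a_j\in(1\pm\rho)\sqrt{z_j}$ and put $\bar v=\sum_{j\in\mathcal T'}a_jv_j/\sum_{j\in\mathcal T'}a_j$. The first inequality of (3) holds because $\bar v$ averages embeddings among the top $n=b-m+1$ negatives.

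For any $q'$, let $t_j=a_j\langle v_j-\bar v,q'\rangle$, so that $\sum_jt_j=0$. If $t=0$, more than $h$ negatives tie with $\bar v$. Otherwise, taking $\omega=(q',-\langle\bar v,q'\rangle)$ gives

$$\|t\|_\infty\le\frac{1+\rho}{1-\rho}\cdot\frac{1-2\rho}{2h}\|t\|_1<\frac{\|t\|_1}{2h}.$$

The positive entries of $t$ sum to $\|t\|_1/2$, so there are more than $h$ of them. In both cases the second inequality of (3) follows. □

#### B.3 Proof of Theorem 4.3

Define the convex function $f_t(W)=(1+\langle\bar v_t-v_{y_t},Wu_t\rangle)_+$. Update (4) is $W_{t+1}=W_t-\eta g_t$, where $g_t\in\partial f_t(W_t)$ and $\|g_t\|_F\le G$.

The first inequality of (3) and the choice of $y_t$ give $f_t(W_t)\ge(1+M_b(W_tu_t,A_t))_+$. The second gives $f_t(W)\le(1+M_\kappa(Wu_t,A_t))_+$ for every $W$. By convexity,

$$\big(1+M_b(W_tu_t,A_t)\big)_+-\big(1+M_\kappa(Wu_t,A_t)\big)_+\le\langle g_t,W_t-W\rangle. \tag{9}$$

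As in Zinkevich (2003), expanding the square gives

$$\langle g_t,W_t-W\rangle\le\frac{\|W_t-W\|_F^2-\|W_{t+1}-W\|_F^2}{2\eta}+\frac{\eta G^2}2.$$

For $\|W\|_F\le B$, the sum over $t$ is at most $B^2/(2\eta)+\eta G^2T/2=BG\sqrt T$. Example $t$ is independent of $W_t$. Taking expectations and dividing by $T$ proves (5). □

#### B.4 Proof of Corollary 4.4

(i) Apply (5) with $B=d$. For statistical queries, average (9) over the example:

$$\mathcal L_b(W_t)-\mathcal L_\kappa(W^*)\le\langle\mathbb E[g_t\mid W_t],W_t-W^*\rangle.$$

Estimate each of the $rd$ entries of $\mathbb E[g_t\mid W_t]/G$ with tolerance $\tau\le1/\sqrt{rd}$. Take the corresponding step and project onto the ball of radius $B$. The estimated gradient has norm at most $2G$. The same telescoping gives average risk $O(BG/\sqrt T+BG\tau\sqrt{rd})$.

(ii) Let $W^*$ satisfy the hypothesis. Let $\mathcal K$ be the set of $W$ with $\langle v_y-v_j,Wu\rangle\ge1$ for every example, every $y\in A$, and every negative $j$ that $W^*$ scores strictly below all of $A$. A large multiple of $W^*$ is interior to $\mathcal K$. So $\mathcal K$ is a full-dimensional polyhedron, its inequalities have polynomial bit length, and $M_\kappa\le-1$ on it.

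Suppose a trial point $W$ has $M_b\ge0$ on some example. Compute $\bar v$ and the lowest-scoring target $y$ for that example. By (3), the linear function $W'\mapsto\langle\bar v-v_y,W'u\rangle$ is nonnegative at $W$ and at most $-1$ on $\mathcal K$. It therefore separates $W$ from $\mathcal K$. The ellipsoid method (Grötschel et al., 1988) can receive only polynomially many such cuts, so it reaches a point with $M_b<0$ on every example. □

#### B.5 Proof of Corollary 4.5

We follow the decomposition of Anonymous (2027). Fix the generator $S$. Let $y^*$ maximize $P_c^*$, let $\hat y$ be the prediction, and put $\delta_c=\|P_c^*-P_\phi(\cdot|c)\|_1$. Whenever $P_\phi(\hat y|c)\ge P_\phi(y^*|c)$, the excess error $P_c^*(y^*)-P_c^*(\hat y)$ is at most $\delta_c$.

If $A$ is the teacher's top $m$ classes, this condition holds when $A\subseteq S(u)$, and otherwise the excess is at most one. If $A$ is the label, the condition holds when $y^*\in S(u)$, and otherwise the excess is at most $P_c^*(\mathcal I\setminus S(u))$.

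In both cases the expected excess is at most $\mathbb E\delta_c+1-\Gamma(S)$. Pinsker's and Jensen's inequalities give $\mathbb E\delta_c\le\sqrt{2e_{\rm teacher}}$. Now apply (5). □

### PROOFS FOR SECTION 5

The next two proofs use the following polynomials, for an integer $J\ge1$:

$$p(t)=(-1)^J\sum_{i=0}^{2J}(-2)^i\binom{t+J}{i},\qquad Z(t)=\binom{t+J}{2J+1}^2.$$

Their degrees are $2J$ and $4J+2$. By the binomial theorem and the integrality of binomial coefficients, for integer $t$,

$$|t|\le J\ \Rightarrow\ p(t)=(-1)^t,\ Z(t)=0;\qquad |t|>J\ \Rightarrow\ Z(t)\ge1. \tag{10}$$

For $A=\{y\}$, call a class a *rival* if its score exceeds the score of $y$ minus one. The class $y$ counts as a rival. The top-$\kappa$ hinge loss is zero whenever there are at most $\kappa$ rivals.

#### B.6 Proof of Theorem 5.1

*Parameters.* Set

$$f=\lceil7C^2/\gamma^2\rceil,\quad K=192f,\quad L=\lfloor\log_2(r/6)\rfloor,\quad a=\lfloor\kappa/(8f)\rfloor.$$

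Then $a\ge L\ge1$, and $2^La\ge\frac r{12}\cdot\frac{\kappa}{16f}=r\kappa/K$.

Choose a power of two $k\ge r$ with $k>10C/\gamma$, large enough for Assumption 2. Put $J=\lfloor\gamma k/(5C)\rfloor$ and $\Delta=4J+2$, so that $C\Delta<\gamma k$. All these numbers stay fixed as the secret length $n$ grows.

*Decoding parity.* Let $H_1,\dots,H_k$ be the rows of the Sylvester–Hadamard matrix. For $x\in\{\pm1\}^k$, define the integer $t_g(x)=\langle H_g,x\rangle/2$. Exactly $k/2-t_g(x)$ of the products $H_{g,i}x_i$ are negative. Each row has $0$ or $k/2$ negative entries, and $k/2$ is even. Together with orthogonality of the rows, this gives

$$\prod_ix_i=(-1)^{t_g(x)}\ \text{ for every }g,\qquad\sum_gt_g(x)^2=k^2/4. \tag{11}$$

Say that row $g$ *fails* on $x$ if $|t_g(x)|>J$. A failing row has $|t_g(x)|>\gamma k/(5C)$. By (11), at most $25C^2/(4\gamma^2)\le f$ rows fail on any $x$.

*The embedding table.* There are $2^La$ core classes. Each has a code $j(y)\in\{\pm1\}^L$, and each code is shared by $a$ classes.

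For each level $l=1,\dots,L$, let $r_l=\lceil2^{L-l/2}\rceil\le k$. For each prefix of length $l$, split the $2^{L-l}a$ classes with that prefix as evenly as possible into groups numbered $1,\dots,r_l$. Some groups may be empty. Let $g_l(y)$ be the group number of $y$.

Embedding coordinates are triples $(l,\sigma,g)$ with $\sigma=\pm1$ and $g\le r_l$. Since $\sum_{l\ge1}2^{-l/2}<5/2$, their number is

$$2\sum_lr_l\le5\cdot2^L+2L\le6\cdot2^L\le r.$$

The vector $v_y$ equals one at the $L$ coordinates $(l,j_l(y),g_l(y))$ and zero elsewhere. All non-core classes have embedding zero.

*The examples.* Fix $s\in\{\pm1\}^n$. Draw a uniform core label $y$ and independent tuples $e_1,\dots,e_L$ as in Assumption 2. Write $s_{e_l}=(x_l,x_l')$ and define the masks

$$\mu_l=j_l(y)\,\mathrm{XM}_k(x_l,x'_l).$$

For every level $l$, every set of $\Delta$ positions in the tuple, and every $\iota\in[n]^\Delta$, the vector $u$ has two coordinates. One indicates that $e_l$ has entries $\iota$ at those positions. The other is that indicator times $\mu_l$. Thus $d=\Theta(n^\Delta)$ and $\|u\|=O(1)$. The vector $u$ is computed from the tuples and masks alone.

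A monomial of degree at most $\Delta$ in $(x_l,x'_l)$ depends on at most $\Delta$ entries of $e_l$. With or without a factor $\mu_l$, it is therefore a linear function of $u$, with coefficients in $\{0,\pm1\}$ determined by $s$.

*The reference generator.* Let $w_l=\sum_ix'_{l,i}$, so that $1\le|w_l|\le k+1$. Put $\Lambda=(k+1)(1+\max|p(t)|)$, where the maximum is over integers $|t|\le k$. Define

$$F_l(\sigma,g)=\sigma\mu_l\,p(t_g(x_l))\,w_l+\Lambda Z(t_g(x_l)).$$

By (10) and (11),

$$F_l(\sigma,g)=\sigma j_l(y)|w_l|\ \text{ if }g\text{ does not fail on }x_l,\qquad F_l(\sigma,g)\ge|w_l|\ \text{ if it fails}. \tag{12}$$

Let the constant $M$ bound all values $|F_l|$, and set $\rho=M+1$. Let the query have coordinates $\rho^{L-l}F_l(\sigma,g)$. These have degree at most $\Delta$ in $(x_l,x_l')$, so the query equals $W^*u$ for a matrix with entries $O(1)$. In particular, $\|W^*\|_F=O(\sqrt d)\le d$ for large $n$.

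*Counting rivals.* The score of a core class $y'$ is $\sum_l\rho^{L-l}F_l(j_l(y'),g_l(y'))$. By (12), the label has $F_l\ge|w_l|$ at every level. Its score is at least one, so no non-core class is a rival.

Suppose the code of $y'$ first differs from that of $y$ at level $l^*$, and that $g_l(y')$ does not fail on $x_l$ for any $l\le l^*$. Then $y'$ has $F_l=|w_l|$ before level $l^*$ and $F_{l^*}=-|w_{l^*}|$. The label leads it by at least

$$2\rho^{L-l^*}-M\sum_{l>l^*}\rho^{L-l}\ge\rho^{L-l^*}\ge1.$$

Hence every rival is of one of two kinds. Either it has the same code as $y$, or at some level $l$ it shares the first $l-1$ code bits with $y$ and lies in a failing group. At level $l$ there are two such prefixes of length $l$, each with at most $f$ failing groups. The number of rivals is at most

$$a+\sum_{l=1}^L2f\Big\lceil\frac{2^{L-l}a}{r_l}\Big\rceil\le a+2f\sum_{l=1}^L\big(2^{-l/2}a+1\big)\le a+5fa+2fL\le8fa\le\kappa.$$

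So the distribution is $\kappa$-separable for every secret $s$.

*The reduction.* Given a challenge from Assumption 2, form each example from $L$ unused tuples and a fresh uniform core label. Use the challenge bits in place of $\mathrm{XM}_k$ when forming the masks. The learner reads $O(n^{C\Delta})=o(n^{\gamma k})$ examples, so the challenge is long enough.

Run the learner, and then run its generator on one more example, enforcing both time limits. Accept if the list has at most $b$ classes and contains the label. This test takes polynomial time.

If the challenge bits are uniform, the last label is independent of its input and of all earlier examples. The test then accepts with probability at most $b/(2^La)\le Kb/(r\kappa)$. If the bits are pseudorandom, the acceptance probability is the learner's expected coverage, averaged over $s$. By Assumption 2, the two probabilities differ by $o(1)$. For each $n$, some secret therefore satisfies (7). □

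#### B.7 Proof of Theorem 5.2

Let $n=\lfloor4C\log_2d\rfloor$ and $J=\lfloor\alpha n\rfloor$, where $\alpha=\alpha(C)>0$ is a small constant chosen below. Put $f=\lceil\alpha^{-2}\rceil$, $K=2f$ and $a=\lfloor\kappa/f\rfloor$, so that $ra\ge r\kappa/K$.

There are $r$ clusters of $a$ core classes. The classes of cluster $j$ have the $j$-th standard basis vector as their embedding. All other classes have embedding zero.

*The examples.* Fix a secret set $s\subseteq[n]$. Draw independent uniform $x_1,\dots,x_r\in\{0,1\}^n$ and a uniform core label $y$. Let $\sigma_j(y)=1$ if $y$ is in cluster $j$, and $-1$ otherwise. Define

$$t_j=\sum_{i\in s}x_{j,i}-2\lfloor|s|/4\rfloor,\qquad\chi_s(x_j)=(-1)^{t_j},\qquad\mu_j=\sigma_j(y)\chi_s(x_j).$$

Call the law of $(x,\mu,y)$ $\mathbb P_s$. The vector $u$ lists all parity characters of each $x_j$ of degree at most $4J+2$, with and without the factor $\mu_j$.

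*The reference generator.* Let $\Lambda=1+\max|p(t)|$ over integers $|t|\le n$, and define the query by $q_j=\mu_jp(t_j)+\Lambda Z(t_j)$. Its Fourier expansion writes it as $W^*u$. By Parseval's identity, $\|W^*\|_F\le\sqrt r\max|q_j|$.

For integers $|t|\le n$ and $i\le2J+1$, we have $|\binom{t+J}i|\le\binom{2n}{2J+1}$. Hence $\max|q_j|$ and the number of characters of each $x_j$ are both $2^{O(\alpha\log(1/\alpha)n)}$. Choose $\alpha$ so that both are at most $2^{n/(8C)}\le\sqrt d$ for large $n$. For large $d$ we can then pad $u$ with zeros to dimension $d$, and both norm bounds in the definition of separability hold.

Say that cluster $j$ fails if $|t_j|>J$. By (10), the label's cluster always has score at least one. Every other cluster has score $-1$ unless it fails. If fewer than $f$ clusters fail, there are at most $fa\le\kappa$ rivals.

Since $|\mathbb Et_j|<2$, Hoeffding's inequality bounds each failure probability by $e^{-\alpha^2n}$ for large $n$. Failures are independent, so $f$ or more occur with probability at most $2^{r-n}$. Let $\mathcal D_s$ be $\mathbb P_s$ conditioned on fewer than $f$ failures. It is $\kappa$-separable, and its total variation distance from $\mathbb P_s$ is at most $2^{r-n}$.

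*Indistinguishability.* Let $\mathbb P_0$ make $x$, $\mu$ and $y$ independent and uniform. The density of $\mathbb P_s$ with respect to $\mathbb P_0$ is

$$\prod_j\big(1+\mu_j\sigma_j(y)\chi_s(x_j)\big)=1+\sum_{\emptyset\ne E\subseteq[r]}\psi_{E,s},\qquad\psi_{E,s}=\prod_{j\in E}\mu_j\sigma_j(y)\chi_s(x_j).$$

For each fixed $E$, the $2^n$ functions $\psi_{E,s}$ are orthonormal under $\mathbb P_0$. For any query $\varphi$, Bessel's inequality and Cauchy–Schwarz give

$$2^{-n}\sum_s\big(\mathbb E_{\mathbb P_s}\varphi-\mathbb E_{\mathbb P_0}\varphi\big)^2\le4^r2^{-n}.$$

Let $\tau=d^{-C}$. For large $d$, conditioning changes each expectation by at most $\tau/2$. By Markov's inequality, $\mathbb E_{\mathbb P_0}\varphi$ is a legal answer under $\mathcal D_s$ for all but a $4^{r+1}2^{-n}/\tau^2$ fraction of secrets. Let the oracle give this answer whenever it is legal.

Fix the learner's randomness and consider its run when all answers come from $\mathbb P_0$. Treat the coverage of its output as one more query. Under $\mathbb P_0$ this coverage is at most $b/(ra)$. By a union bound, all answers are legal except for an $O(d^{3C}2^{-n})=o(1)$ fraction of secrets. For the remaining secrets, the coverage under $\mathcal D_s$ is at most $b/(ra)+\tau$. Averaging over the learner's randomness gives a secret that satisfies (7). □

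#### B.8 Proof of Theorem 5.3

We use two known results.

*Smooth Label Cover* (Arora et al., 1998; Raz, 1998; Khot, 2002). An instance is a left-regular bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. For every $\delta,\theta>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\delta$ fraction of edges can be satisfied. Moreover, for every left vertex and all $i\ne i'$, a random incident edge has $\pi_e(i)=\pi_e(i')$ with probability at most $\theta$.

*The Littlewood–Offord inequality* (Erdős, 1945). Let the $\xi_i$ be independent and uniform on $\{1,2\}$. If $X$ of the coefficients $\beta_i$ have absolute value at least $\nu>0$, then $\sum_i\beta_i\xi_i$ lies in any given open interval of length $\nu$ with probability at most $2^{-X}\binom X{\lfloor X/2\rfloor}\le(X+1)^{-1/2}$.

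Set $D=\lceil4r\ell^2/\varepsilon^2\rceil$, $\theta=1/(2D)$ and $\delta=\varepsilon/(8\ell D)$. Let $R=|\Sigma|$ and $\zeta=1/(50R^2h)$. Below, $\mathbf e_k$ is a standard basis vector of $\mathbb R^r$ and $\mathbf 1$ is the all-ones vector.

*The embedding table.* There are $rh+1$ core classes. One is called $0$, and the others form $r$ arms of $h$ classes:

$$v_0=0,\qquad v_{(j,t)}=t\,\mathbf e_j-\zeta t^2\mathbf 1\quad(j\in[r],\ t\in[h]).$$

There are $m-1$ anchor classes with embedding $(h+1)\mathbf 1$. All other classes have embedding $-\mathbf 1$. For a core class $y$, let $A_y$ consist of $y$ and the anchors. For $k\in[r]$, define

$$q(0,k)=\mathbf e_k,\qquad q((j,t_0),k)=(1-2\zeta t_0)\mathbf e_k+2\zeta t_0\mathbf e_j.$$

We claim that

$$M_\kappa(q(y,k),A_y)<0,\qquad\|q(y,k)-\mathbf e_k\|_1\le4\zeta h. \tag{13}$$

The second bound is immediate. For the first, each such $q$ is a probability vector. Anchors score $h+1$, class $(j,t)$ scores $tq_j-\zeta t^2\le h$, class $0$ scores zero, and the rest score $-1$.

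If $y=0$ or $y$ is in arm $k$, then $q=\mathbf e_k$. Arm $k$ has positive scores and the other arms have negative scores. If $y=(j,t_0)$ with $j\ne k$, then class $(j,t)$ scores $\zeta(t_0^2-(t-t_0)^2)$. This is uniquely maximized at $t=t_0$, where it is positive. Arms other than $j$ and $k$ have negative scores.

In every case, only the $h$ classes of arm $k$ can be negatives that tie or beat $y$. This proves (13).

*The sample.* Consider tables with one vector $a_{x,i}\in\mathbb R^r$ for each vertex $x$ and each of its labels $i$. Let $\mathcal F$ be the subspace of tables satisfying

$$a_{x',i'}=\sum_{i:\pi_e(i)=i'}a_{x,i}\qquad\text{for every edge }e=(x,x')\text{ and every }i'\in\Sigma'. \tag{14}$$

The orthogonal projection $\Pi$ onto $\mathcal F$ is rational and computable in polynomial time.

Choose, independently and uniformly, a left vertex $x$, a core class $y$, and $k_i\in[r]$ and $\xi_i\in\{1,2\}$ for each $i\in\Sigma$. Let $\tilde u$ have entry $\xi_iq(y,k_i)$ at $(x,i)$ and zero elsewhere. The example is $(u,A)=(\Pi\tilde u,A_y)$. Listing all choices gives a sample of polynomial size, with $\|u\|=O(1)$.

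*Completeness.* Suppose a labeling $\lambda$ satisfies every edge. Let row $k$ of $W$ be the table with $\mathbf e_k$ at $(x,\lambda(x))$ for every vertex $x$, and zero elsewhere. Each row lies in $\mathcal F$, so

$$Wu=W\tilde u=\xi_{\lambda(x)}\,q(y,k_{\lambda(x)}).$$

Only constantly many queries occur. By (13), a constant multiple of $W$ has zero top-$\kappa$ hinge loss. Its norm is $O(\sqrt d)$, so case (i) holds for large instances.

*Soundness.* Suppose that at most a $\delta$ fraction of edges can be satisfied. Define $u^0$ like $u$, with $\mathbf e_{k_i}$ in place of $q(y,k_i)$. Then $u^0$ is independent of $y$. We show that every affine function $F$ satisfies

$$\Pr[\operatorname{sign}F(u)\ne\operatorname{sign}F(u^0)]\le\varepsilon/\ell. \tag{15}$$

Since $\Pi$ is symmetric, $F(u)=a_0+\langle a,\tilde u\rangle$ for some $a\in\mathcal F$. For each left vertex, put

$$\mu_x=\max_i\|a_{x,i}\|_\infty,\qquad H_x=\{i:\|a_{x,i}\|_\infty\ge\mu_x/(3R)\}.$$

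Call $x$ *concentrated* if $\mu_x>0$ and $|H_x|<D$.

We first show that few vertices are concentrated. Give each concentrated $x$ a uniform label from $H_x$. Give each right vertex $x'$ a label maximizing $\|a_{x',i'}\|_\infty$. Fix a concentrated $x$, and let $i^*$ attain $\mu_x$. By smoothness, on at least half of its edges no other member of $H_x$ has the same image as $i^*$.

On such an edge, (14) gives $\|a_{x',\pi_e(i^*)}\|_\infty>2\mu_x/3$. It also gives $\|a_{x',i'}\|_\infty\le\mu_x/3$ for $i'\notin\pi_e(H_x)$. So the right label lies in $\pi_e(H_x)$, and the edge is satisfied with probability at least $1/D$. The fraction of concentrated vertices is therefore at most $2D\delta<\varepsilon/(2\ell)$.

Now fix an $x$ that is not concentrated. If $\mu_x=0$, then $F(u)=F(u^0)$. Otherwise $|H_x|\ge D$, and (13) gives

$$|F(u)-F(u^0)|\le8R\mu_x\zeta h<\mu_x/(6R).$$

A change of sign thus requires $|F(u^0)|<\mu_x/(6R)$. Here $F(u^0)=a_0+\sum_i\xi_i\langle a_{x,i},\mathbf e_{k_i}\rangle$. Let $X$ count the coefficients $\langle a_{x,i},\mathbf e_{k_i}\rangle$ of absolute value at least $\mu_x/(3R)$. It stochastically dominates $\mathrm{Bin}(D,1/r)$, so $\mathbb E(X+1)^{-1}\le r/(D+1)$. Condition on the $k_i$ and apply the Littlewood–Offord inequality. By Jensen's inequality, the probability of a sign change is at most

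$$\mathbb E(X+1)^{-1/2}\le\sqrt{r/(D+1)}\le\varepsilon/(2\ell).$$

Adding the fraction of concentrated vertices proves (15).

For a generator of complexity $\ell$, (15) implies $S(u)=S(u^0)$ with probability at least $1-\varepsilon$. A list of budget $b$ that contains all anchors has room for at most $b-m+1$ core classes. Since $y$ is uniform and independent of $u^0$,

$$\Pr[A_y\subseteq S(u^0)]\le\frac{b-m+1}{rh+1}.$$

This proves (8). □
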